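# Unique Equilibria and Optimal Tariffs in Fast Charging Networks with Demand-Dependent Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider electric vehicle (EV) users who choose among fast charging stations, where the wait at a station depends on the energy requests of the users it attracts. Road travel times are constant, requests are continuously distributed on a compact interval bounded away from zero, and demand can be served stably. Moradipari, Tucker and Alizadeh obtained uniqueness and socially optimal prices for waits that depend on arrival rates alone. We remove this restriction. 1) For continuous, strictly monotone waiting models, including exact M/G/c queues, an equilibrium is unique if and only if its directed graph of ties is acyclic. 2) For M/G/1 stations, and for the Lee–Longton approximation of M/G/c, every social optimum is the only equilibrium under explicit anonymous tariffs that are quadratic in the energy purchased. No genericity assumption is needed, although the social cost is not convex. 3) For the same stations, the best plug-in fees and per-unit prices lose a worst-case factor between $\Omega(\kappa/\log^6\kappa)$ and $(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the ratio of the largest request to the smallest. 4) For exact M/G/c queues, polynomial tariffs induce a unique equilibrium whose cost is arbitrarily close to optimal.

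## I. Introduction

A driver who queues at a fast charging station waits for the energy requested by the vehicles ahead. Two stations with the same arrival rate can therefore have very different waits. Prices create such differences, since cheap electricity draws the users with the largest requests. A charging network operator (CNO) that manages congestion through prices has to account for this feedback.

The traffic and charge assignment problem of Moradipari, Tucker and Alizadeh [1] describes how users sort themselves by energy request. The uniqueness theorem of that paper [1, Theorem 3], and the optimal prices based on it [1, Proposition 1], require each wait to be a function of the arrival rate alone. Its authors point out that this fails when users come only to charge, that several equilibria may then exist, and that pricing against the worst of them is a harder problem. This paper treats that case. Its contributions are as follows:

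- **An exact uniqueness criterion.** For continuous, strictly monotone waits, including exact M/G/c waits, an equilibrium is unique exactly when its tie graph has no directed cycle (Theorem 1).
- **Unique implementation of the optimum.** For two-moment waits, including exact M/G/1 waits, every locally optimal pattern meets this criterion under its marginal-cost tariffs. These tariffs are quadratic (Theorem 2).
- **The loss from two-part tariffs.** For two-moment waits, the tariffs used in [1] lose a worst-case factor that is linear in $\kappa$, up to logarithms (Theorem 3).
- **General queues.** For all waits covered by Theorem 1, polynomial tariffs give a unique equilibrium within any prescribed margin of the optimal cost (Theorem 4).

*Related Works:* Uniqueness when congestion depends only on the number of users is studied in [2], [3] and, with spillovers between options, in [4]. The closest uniqueness result is due to Dupont, Petit and Séguret [5, Theorem 2.1], who also apply it to EV charging. They prove existence and uniqueness when congestion is a nondecreasing function of finitely many aggregates, provided that no difference of two station costs is constant on a set of users of positive measure. Uniqueness for two-moment waits without ties is thus already known. Theorem 1 asks for strict monotonicity, but it allows ties, allows dependence on the whole request distribution, and gives a condition that is also necessary. Allowing ties matters for pricing, because marginal-cost tariffs are determined by the optimum and cannot be assumed generic.

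Charges that are quadratic in the service time go back to work on a single facility by Mendelson and Whang [6] and Ha [7]. Pigouvian tolls for parallel servers whose users differ in delay sensitivity are studied in [8]. Feng, Misra and Rubenstein [9] found that a central dispatcher of one job stream to M/G/1 servers has an optimal policy made of nested size intervals. The load-preserving exchange in our proof of Theorem 2 extends their idea to cycles of stations.

The plan of deriving uniqueness from an acyclic optimum appears in Lazar and Pedarsani [10], for finitely many vehicle types on parallel roads with affine latencies. They select an optimum with acyclic support and close all other options by prohibitive type-specific tolls. They also show that undifferentiated tolls can be arbitrarily inefficient. Our tariffs cannot depend on a user's trip, so unused options stay open and their ties must be controlled too.

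Sections II and III give the model, Section IV treats the equilibrium, Section V treats pricing, and Section VI works out two examples. The proofs are in the Supplementary Material.

## II. System Model

### A. Transportation Network and EV User Characteristics

There are stations $j=1,\dots,J$ and finitely many user classes $k$. A class represents an origin-destination pair together with a driving range, and can reach a nonempty set $\mathcal J_k$ of stations. Its quickest route through $j\in\mathcal J_k$ takes time $t_{kj}\ge0$. A user's type is $\omega=(k,\epsilon)$, where $\epsilon\in[\epsilon_{\min},\epsilon_{\max}]$ is the energy request. A finite measure $m$ on the set $\Omega$ of types gives the Poisson arrival rates.

**Modeling Assumptions:** As in [1], users are infinitesimal, requests are inelastic, road times are constant, and a common factor $\alpha>0$ converts money into time. The requests of each class have a density. We assume $\epsilon_{\min}>0$ and put $\kappa=\epsilon_{\max}/\epsilon_{\min}$.

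A *pattern* $x=(x_j)$ specifies the fraction $x_j(\omega)\ge0$ of type $\omega$ that charges at $j$. It is measurable, with $\sum_jx_j=1$ and $x_j(k,\cdot)=0$ for $j\notin\mathcal J_k$. Patterns that agree almost everywhere are identified. Their set $X$ is convex, and it is compact and metrizable in the weak topology of $L^2(m)^J$.

### B. Charging Network Operator

The CNO posts a bounded measurable tariff $p_j(\epsilon)$ at each station. Tariffs are anonymous, meaning that they do not depend on the class. A *two-part tariff* has the form $p_j(\epsilon)=\tau_j+\upsilon_j\epsilon$ used in [1]. Adding one function to all tariffs changes no decision, so payments can always be made nonnegative.

Supplying energy at rate $U$ at station $j$ costs the CNO $D_j(U)\ge0$, where $D_j$ is continuously differentiable.

### C. Charging Stations

Let $\mu_j=\mu_j(x)$ be the $\epsilon$-marginal of $x_j\,dm$. It depends continuously on $x$, in the sense of weak convergence of measures. The arrival rate, energy load and second moment at $j$ are
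$$\lambda_j=\int d\mu_j,\qquad U_j=\int\epsilon\,d\mu_j,\qquad V_j=\int\epsilon^2d\mu_j .$$
Station $j$ has capacity $\bar U_j\in(0,\infty]$. A pattern is *stable* if $U_j<\bar U_j$ for all $j$. **We assume throughout that a stable pattern exists.**

The mean wait is a function $W_j(\mu)\in[0,\infty]$ of a finite measure $\mu$ on $[\epsilon_{\min},\epsilon_{\max}]$. We abbreviate $W_j(\mu_j(x))$ to $W_j(x)$. The wait is *regular* if:

- **(W1)** $W_j$ is weakly continuous into $[0,\infty]$, and is finite exactly when $\int\epsilon\,d\mu<\bar U_j$.
- **(W2)** If $\mu\le\mu'$, $\mu\ne\mu'$ and $W_j(\mu)<\infty$, then $W_j(\mu)<W_j(\mu')$.

The waits $T_j(\lambda_j)$ of [1] are regular, with $\bar U_j=\infty$.

A *two-moment wait* has the form
$$W_j=V_j\,\phi_j(U_j)\tag{1}$$
below capacity and is infinite otherwise. Here $\phi_j$ is continuously differentiable and nondecreasing on $[0,\bar U_j)$, is positive on $(0,\bar U_j)$, and tends to infinity at $\bar U_j$ if $\bar U_j$ is finite.

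Consider a first-come first-served station with $c$ chargers, each taking time $\gamma_j>0$ per unit of energy, so that $\bar U_j=c/\gamma_j$. The Lee–Longton formula [11] is (1) with
$$\phi_j(U)=\frac{\gamma_j^2\,\rho^{c-1}}{2\,(c-1)!\,(c-\rho)\sum_{i=0}^{c-1}(c-i)\rho^i/i!},\qquad\rho=\gamma_jU.\tag{2}$$
For $c=1$ this is $\gamma_j^2/(2(1-\gamma_jU))$, and (1) is the exact Pollaczek–Khinchine formula. For $c\ge2$ it is an approximation.

**Lemma 1.** *Formula (2) defines a two-moment wait, and every two-moment wait is regular. The exact stationary mean wait of a first-come first-served M/G/c station is also regular.*

*Proof.* See Appendix A.

## III. The Individual EV User's Decision Problem

Under a pattern $x$, a user of type $\omega=(k,\epsilon)$ who charges at $j\in\mathcal J_k$ has expected cost
$$C_j(\omega;x)=\psi_j(\omega)+W_j(x),\qquad\psi_j(\omega)=t_{kj}+\gamma_j\epsilon+\alpha p_j(\epsilon).$$
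A stable pattern $x$ is an *equilibrium* if, for almost every $\omega$, each station with $x_j(\omega)>0$ minimizes this cost over $\mathcal J_k$. Equivalently,
$$\sum_j\int C_j(\omega;x)\,(y_j-x_j)\,dm\ge0\qquad\text{for all }y\in X.\tag{3}$$
Uniqueness refers to the pattern, that is, to who charges where. We do not distinguish equally quick routes through the same station.

## IV. Network Equilibrium Model

### A. The Tie Graph

For an equilibrium $x$ and stations $i\ne j$, let
$$E_{ij}=\{\omega=(k,\epsilon):\ x_i(\omega)>0,\ j\in\mathcal J_k,\ C_j(\omega;x)=C_i(\omega;x)\}.$$
These are the users of $i$ who would be equally well off at $j$. The *tie graph* of $x$ has the stations as vertices, and an arc $i\to j$ whenever $m(E_{ij})>0$.

### B. Existence and Uniqueness

**Theorem 1.** *Let the waits be regular and the tariffs arbitrary. Then an equilibrium exists. An equilibrium is the only equilibrium if and only if its tie graph has no directed cycle.*

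*Proof.* See Appendix B.

The proof uses only that the $\psi_j$ are bounded and measurable. Theorem 1 therefore also holds with class-dependent values of time.

**Corollary 1.1.** *Let the waits be regular and the tariffs two-part. Suppose that, for each class $k$, the effective prices $\gamma_j+\alpha\upsilon_j$, $j\in\mathcal J_k$, are distinct. Then the equilibrium is unique. In each class, every used station serves one interval of requests, and larger requests go to lower effective prices.*

*Proof.* The costs of a class are lines in $\epsilon$ with distinct slopes. Two of them agree at no more than one point, so the tie graph has no arcs. Their lower envelope visits the lines in order of decreasing slope. ∎

The uniqueness and threshold conclusions of [1] thus hold for exact M/G/c stations with distinct effective prices. Some condition on ties is needed even for the waits of [1]. For example, take two identical stations with equal tariffs, and two classes with equal demand that are equally far from both. The classes may share both stations evenly or take one each.

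## V. Socially Optimal Pattern

Write $\mathcal T(x)=\sum_j\int t_{kj}x_j\,dm$ for the total road time. The social cost is
$$S(x)=\mathcal T(x)+\sum_j\big[\gamma_jU_j+\lambda_jW_j(x)+\alpha D_j(U_j)\big].$$
For regular waits, $S:X\to[0,\infty]$ is continuous, so it attains a finite minimum $S^*$. A stable pattern $x$ is *locally optimal* if, for each $y\in X$, we have $S(x+h(y-x))\ge S(x)$ for all sufficiently small $h>0$. Every minimizer is locally optimal.

### A. Quadratic Tariffs

Under (1), the waiting cost $\lambda_jV_j\phi_j(U_j)$ is not convex. Matching first-order conditions makes an optimum an equilibrium, but does not exclude other equilibria. The next theorem excludes them.

**Theorem 2.** *Let the waits be two-moment waits, and let $x^*$ be locally optimal. With all station quantities evaluated at $x^*$, set*
$$p_j(\epsilon)=\Big(D_j'(U_j)+\frac{\lambda_jV_j\phi_j'(U_j)}{\alpha}\Big)\epsilon+\frac{\lambda_j\phi_j(U_j)}{\alpha}\,\epsilon^2.\tag{4}$$
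*Then $x^*$ is the only equilibrium under these fixed tariffs. Moreover, up to a null set, $x^*$ divides the requests of class $k$ into at most $2|\mathcal J_k|-1$ intervals and sends each interval to a single station.*

*Proof.* See Appendix C.

The idea is to pass equal amounts of energy around a cycle of ties. A station that receives smaller requests than it gives up gains arrivals and loses second moment, and conversely. The first-order effects cancel because the users moved are indifferent. The second-order effect on $\lambda_jV_j$ is negative at every station of the cycle. Hence an optimum has no such cycle, and Theorem 1 applies.

### B. Two-Part Tariffs

The quadratic term in (4) cannot in general be replaced by a plug-in fee.

**Theorem 3.**

*(a) Let the waits be two-moment waits. For every $\eta>0$ there are two-part tariffs whose equilibrium is unique and has social cost at most*
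$$\frac{(\kappa+1)^2}{4\kappa}\,S^*+\eta.$$

*(b) There is an absolute constant $c_0>0$ with the following property. For every $\kappa\ge4$ there is a network of M/G/1 stations, with requests in $[1,\kappa]$, two charging speeds and convex $D_j$, in which every equilibrium under every choice of two-part tariffs has social cost at least*
$$\frac{c_0\,\kappa}{\log^6\kappa}\,S^*.$$

*Proof.* See Appendix D.

The tariffs in (a) come from minimizing the social cost with $\lambda_jV_j$ replaced by $U_j^2$. For the waits (2) and convex $D_j$ this is a convex problem, since $2U^2\phi_j(U)$ is the M/M/c mean queue length, which is convex in the load [12]. In the networks of (b), the tariffs (4) attain $S^*$ exactly.

### C. General Queues

**Theorem 4.** *Let the waits be regular, for example exact M/G/c waits. For every $\eta>0$ there are polynomial tariffs whose equilibrium is unique and has social cost at most $S^*+\eta$.*

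*Proof.* See Appendix E.

The degree of these polynomials may depend on the network and on $\eta$.

## VI. Numerical Examples

Both examples have two M/G/1 stations, $\alpha=1$ and $D_j=0$, and are evaluated in closed form.

### A. Two Identical Stations

Let $\gamma_j=1$ and let road times be zero. One class has request intensity $\beta\epsilon^{-2}$ on $[1,4]$, with $\beta=1/(2\ln2)$, so the total load is $1$.

Splitting every request evenly gives total waiting cost $9\beta^2/8$. Formula (4), evaluated at this pattern, gives equal tariffs, so the pattern satisfies the first-order conditions. Its tie graph is a cycle, and by Theorem 1 these tariffs have other equilibria.

Now send the requests below $2$ to station 1 and the rest to station 2. Then $U_1=U_2=1/2$, $(\lambda_1,V_1)=(\beta/2,\beta)$ and $(\lambda_2,V_2)=(\beta/4,2\beta)$. The total waiting cost falls to $\beta^2$. Formula (4) gives
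$$p_1=\beta^2\epsilon+\tfrac\beta2\epsilon^2,\qquad p_2=\beta^2\epsilon+\tfrac\beta4\epsilon^2,\qquad C_1-C_2=\tfrac\beta4(\epsilon^2-4).$$
This pattern is therefore the only equilibrium under these tariffs.

### B. Unbounded Loss with Two Stations

Let $r\ge10$, $\gamma_1=1$ and $\gamma_2=1/r$. There are three classes with uniformly distributed requests.

| Class | Requests | Arrival rate | $t_{k1}$ | $t_{k2}$ |
|---|---|---|---|---|
| 1 | $[1,2]$ | $1/10$ | $r$ | $0$ |
| 2 | $[3,4]$ | $1/10$ | $0$ | $r$ |
| 3 | $[r^2,2r^2]$ | $r^{-3}$ | $0$ | $4r^3$ |

Send class 2 to station 1 and the others to station 2. This costs $4$ in road time, at most $0.38$ in charging time and at most $0.11$ in waiting. Hence $S^*<5$.

Suppose that an equilibrium under two-part tariffs costs less than $r/20$. Then more than half of class 1 uses station 2, and more than half of class 2 uses station 1. Let $\ell(\epsilon)$ be the cost at station 1 minus the cost at station 2, excluding road time. It is affine, at least $-r$ somewhere on $[1,2]$, and at most $r$ somewhere on $[3,4]$. Its slope is thus at most $2r$, and $\ell<4r^3$ on $[r^2,2r^2]$.

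All of class 3 then uses station 1, where $\lambda_1W_1\ge\frac1{20}\cdot\frac{7r}3\cdot\frac12>r/20$. This is a contradiction. Two-part tariffs therefore lose a factor of at least $r/100$ here, while quadratic tariffs lose nothing.

## VII. Conclusion

For regular waits, cycles of ties are the only obstacle to uniqueness. For two-moment waits, social optimality rules such cycles out, so one quadratic term in each tariff makes the optimum the only equilibrium. Without that term the worst-case loss is almost linear in $\kappa$.

Three questions are not settled here. We give no efficient algorithm for the global minimum of $S$. For exact M/G/c stations with $c\ge2$, we implement the optimal cost only up to an arbitrarily small error. Finally, the two bounds in Theorem 3 differ by logarithmic factors.

## Supplementary Material

### A. Proof of Lemma 1

The sum in (2) is a polynomial of degree $c-1$ with positive coefficients, so $\rho^{c-1}$ divided by it is nondecreasing. The factor $1/(c-\rho)$ increases to infinity. Thus (2) has the required properties.

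For a two-moment wait, (W1) holds because $U$ and $V$ are weakly continuous and $V\ge\epsilon_{\min}U$. Adding a nonzero measure strictly increases both $U$ and $V$, which gives (W2).

For the exact queue we use the following standard facts [13], [14]. Take Poisson arrivals on the real line with bounded i.i.d. service times and offered load $\rho$. Let $Z_T$ be the wait of a user arriving at time $0$ if the station starts empty at time $-T$.

- The server workloads, and hence $Z_T$, are continuous and nondecreasing in the service times, when workloads are listed in increasing order. A service time of zero has the same effect as an absent user.
- As $T\to\infty$, $Z_T$ increases to the stationary wait $Z$. Its mean is finite if and only if $\rho<c$.
- If $\rho<c$, then almost surely the stationary system was empty at some finite past time.

*Continuity.* Let $\mu_n\to\mu$ weakly, and choose $\Lambda$ larger than all their masses. Drive all queues by one Poisson process of rate $\Lambda$ with independent uniform marks $u\in(0,1)$. In queue $n$, an arrival has service time $s_n(u)$, where $s_n/\gamma_j$ is the quantile function of $\mu_n/\Lambda$ completed by an atom at zero. Define $s$ likewise from $\mu$. Then $s_n\to s$ almost everywhere, so $Z^n_T\to Z_T$ almost surely, simultaneously for all $T$.

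Fatou's lemma gives $\liminf_n\mathbb EZ^n\ge\mathbb EZ_T$ for every $T$. This proves continuity when $\mathbb EZ=\infty$.

If $\mathbb EZ<\infty$, bounded convergence shows that $\bar s=\sup_{n\ge n_0}s_n$ has offered load below $c$ for large $n_0$. The queue with service times $\bar s$ dominates the limit queue and all queues $n\ge n_0$. At a past time when it was empty, they were all empty. Hence $Z^n\to Z$ almost surely. Its wait is integrable, so dominated convergence gives (W1).

*Strict monotonicity.* Let $\mu'=\mu+\nu$ with $\nu\ne0$, and superpose independent streams for $\mu$ and $\nu$. Then $Z^{\mu'}\ge\max(Z^\mu,Z^\nu)$. The variable $Z^\nu$ is independent of $Z^\mu$. It is also unbounded, since arbitrarily many users can arrive during $[-1,0]$. If $\mathbb EZ^\mu<\infty$, then $Z^{\mu'}>Z^\mu$ with positive probability, and (W2) follows. ∎

### B. Proof of Theorem 1

We first prove existence with a uniform bound on the waits.

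**Lemma 2.** *For every $R$ there is $N_R<\infty$ such that, whenever the $\psi_j$ are measurable with $|\psi_j|\le R$, there is an equilibrium with all waits at most $N_R$.*

*Proof.* Fix a stable pattern $x^\circ$. The measures $\mu$ with $\int\epsilon\,d\mu\le U_j(x^\circ)$ form a weakly compact set, because $\epsilon_{\min}>0$. By (W1), there is $B<\infty$ that bounds $W_j$ on this set for every $j$. Put
$$N_R=B+J(2R+1)+1,\qquad w_j(x)=\min\{W_j(x),N_R\}.$$
Map $x\in X$ to the set of minimizers $y\in X$ of $\sum_j\int(\psi_j+w_j(x))y_j\,dm$. This expression is jointly continuous and is linear in $y$. The map therefore has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $x$. It remains to show that $w_j(x)<N_R$ for all $j$.

Suppose not. Then one of the $J$ intervals
$$\big(B+(i-1)(2R+1),\ B+i(2R+1)\big],\qquad i=1,\dots,J,$$
contains no $w_j(x)$. Let $Q\neq\emptyset$ be the set of stations whose $w_j(x)$ lies above that interval. A user who can reach a station outside $Q$ strictly prefers it to every station in $Q$. So $Q$ serves only users who must also charge in $Q$ under $x^\circ$, and
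$$\sum_{j\in Q}U_j(x)\le\sum_{j\in Q}U_j(x^\circ).$$
Some $j\in Q$ then has $U_j(x)\le U_j(x^\circ)$, and hence $W_j(x)\le B$. This contradicts $j\in Q$. ∎

*An acyclic tie graph implies uniqueness.* Let $x$ be an equilibrium with an acyclic tie graph, and suppose that $y\ne x$ is another equilibrium. Put $\Delta_j=W_j(y)-W_j(x)$. Define a graph $H$ with an arc $i\to j$ whenever
$$\{\omega:\ x_i(\omega)>y_i(\omega),\ y_j(\omega)>x_j(\omega)\}$$
has positive measure. Since $y\ne x$, the graph $H$ has an arc.

Almost every user in this set uses $i$ under $x$ and $j$ under $y$. The two equilibrium conditions give
$$0\le C_j(\omega;x)-C_i(\omega;x)\le\Delta_i-\Delta_j.\tag{5}$$
Thus $\Delta$ is nonincreasing along the arcs of $H$. On a cycle of $H$ it would be constant, and (5) would make that cycle a cycle of the tie graph. So $H$ is acyclic.

Extend an arc of $H$ to a maximal path, from $i$ to $j$. No arc enters $i$, so $y_i\le x_i$ almost everywhere. An arc leaves $i$, so the inequality is strict on a set of positive measure. By (W2), $\Delta_i<0$. In the same way $\Delta_j>0$. This contradicts $\Delta_i\ge\Delta_j$.

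*A cycle implies non-uniqueness.* Let $j_1\to\dots\to j_q\to j_{q+1}=j_1$ be a simple cycle in the tie graph of an equilibrium $x$. Since $m$ has no atoms, we can choose pairwise disjoint sets $F_i\subseteq E_{j_ij_{i+1}}$ of positive measure.

For $0<\eta\le1$, obtain $\psi^\eta$ from $\psi$ by lowering $\psi_{j_{i+1}}$ by $\eta$ on $F_i$, for each $i$. Lemma 2 gives equilibria $y^\eta$ for $\psi^\eta$ whose waits are bounded uniformly in $\eta$. Put $\Delta_j=W_j(y^\eta)-W_j(x)$.

Going around the cycle, some index $i$ satisfies $\Delta_{j_{i+1}}\le\Delta_{j_i}$. The users in $F_i$ were indifferent between $j_i$ and $j_{i+1}$. They now prefer $j_{i+1}$ by at least $\eta$. Hence $y^\eta_{j_i}=0$ almost everywhere on $F_i$.

Take a sequence $\eta\to0$ along which $i$ is constant and $y^\eta$ converges weakly to some $y\in X$. By (W1) the waits converge to $W_j(y)$, which is finite, so $y$ is stable. The costs then converge uniformly, and (3) passes to the limit. Thus $y$ is an equilibrium for $\psi$. On $F_i$ we have $y_{j_i}=0<x_{j_i}$ almost everywhere, so $y\ne x$. ∎

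### C. Proof of Theorem 2

*Equilibrium.* Let $\xi=y-x^*$ with $y\in X$. For small $h>0$ the pattern $x^*+h\xi$ is stable. The right derivative of $S(x^*+h\xi)$ at $h=0$ is
$$\sum_j\int\Big[t_{kj}+\gamma_j\epsilon+V_j\phi_j+\lambda_j\phi_j\epsilon^2+\lambda_jV_j\phi_j'\epsilon+\alpha D_j'\epsilon\Big]\xi_j\,dm=\sum_j\int C_j(\omega;x^*)\,\xi_j\,dm,\tag{6}$$
where the equality uses (4). Local optimality makes this nonnegative, which is (3).

*Acyclicity.* Suppose that the tie graph of $x^*$ has a simple cycle $j_1\to\dots\to j_q\to j_1$. Indices are taken modulo $q$. For some $\delta>0$, all the sets $E_{j_ij_{i+1}}\cap\{x^*_{j_i}\ge\delta\}$ have positive measure. Their $\epsilon$-marginals have no atoms, and so have infinite supports. Choose distinct points, one from each support, and pairwise disjoint closed intervals $I_i\subset(0,\infty)$ around them. Then each set
$$F_i=E_{j_ij_{i+1}}\cap\{x^*_{j_i}\ge\delta\}\cap\{\epsilon\in I_i\}$$
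has positive measure, and these sets are disjoint. Define
$$\sigma_i=\frac{\mathbf 1_{F_i}}{\int_{F_i}\epsilon\,dm},\qquad u_i=\int\sigma_i\,dm,\qquad v_i=\int\epsilon^2\sigma_i\,dm .$$
The numbers $u_i$ and $v_i$ are the means of $1/\epsilon$ and of $\epsilon$ under the probability measure $\epsilon\sigma_i\,dm$. That measure is carried by $\{\epsilon\in I_i\}$. Since the intervals are disjoint,
$$(u_{i-1}-u_i)(v_{i-1}-v_i)<0\qquad\text{for every }i.\tag{7}$$

Let $\xi_{j_i}=\sigma_{i-1}-\sigma_i$, and let $\xi_j=0$ off the cycle. For small $h>0$, $x^*+h\xi$ is a pattern. It moves the fraction $h\sigma_i$ from $j_i$ to $j_{i+1}$. Every load $U_j$ is unchanged. At $j_i$, the arrival rate changes by $h(u_{i-1}-u_i)$ and the second moment by $h(v_{i-1}-v_i)$.

Consequently $S(x^*+h\xi)$ is a quadratic polynomial in $h$. By (6), its linear coefficient is $\sum_i\int(C_{j_{i+1}}-C_{j_i})\sigma_i\,dm$, which vanishes because each $F_i$ consists of tied users. Hence
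$$S(x^*+h\xi)-S(x^*)=h^2\sum_{i=1}^q\phi_{j_i}(U_{j_i})\,(u_{i-1}-u_i)(v_{i-1}-v_i).$$
Each station on the cycle is used, so $\phi_{j_i}(U_{j_i})>0$. By (7) the right side is negative, contrary to local optimality. The tie graph is therefore acyclic, and Theorem 1 gives uniqueness.

*Thresholds.* Fix a class $k$, and consider the stations that serve a positive mass of it. Their costs are polynomials in $\epsilon$ of degree at most two. No two are identical, since that would give a cycle of length two. Any two therefore agree at no more than two points.

The lower envelope of $n$ continuous functions on an interval, any two of which meet at most twice, has at most $2n-1$ pieces [15]. Almost every user of class $k$ chooses the unique station attaining the envelope at their request. ∎

### D. Proof of Theorem 3

**Part (a).** Let $\Gamma=(\kappa+1)^2/(4\kappa)$. The Cauchy–Schwarz and Kantorovich inequalities state that $1\le\mathbb E[\epsilon]\,\mathbb E[1/\epsilon]\le\Gamma$ for any distribution on $[\epsilon_{\min},\epsilon_{\max}]$. Applied to $\epsilon\,d\mu_j/U_j$, they give
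$$U_j^2\le\lambda_jV_j\le\Gamma U_j^2,$$
which also holds when $U_j=0$. Define
$$S_0(x)=\mathcal T(x)+\sum_j\big[\gamma_jU_j+U_j^2\phi_j(U_j)+\alpha D_j(U_j)\big]$$
for stable $x$, and $S_0(x)=\infty$ otherwise. Then $S_0$ is continuous and $S_0\le S\le\Gamma S_0$.

For all sufficiently small $\zeta>0$, the numbers $t_{kj}+\zeta j$, $j\in\mathcal J_k$, are distinct for each $k$. Let $x$ minimize $S_0+\zeta\sum_jj\lambda_j$. It is stable. Evaluate the following prices at $x$:
$$\tau_j=\frac{\zeta j-W_j(x)}{\alpha},\qquad\upsilon_j=D_j'(U_j)+\frac{2U_j\phi_j(U_j)+U_j^2\phi_j'(U_j)}{\alpha}.$$
With these tariffs, the first-order condition for $x$ is exactly (3). The cost lines of each class have the distinct intercepts $t_{kj}+\zeta j$, so the tie graph has no arcs. By Theorem 1, $x$ is the only equilibrium. Comparison with a minimizer of $S$ gives
$$S(x)\le\Gamma S_0(x)\le\Gamma\big(S^*+\zeta J\,m(\Omega)\big).$$
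Taking $\zeta$ small proves (a).

**Part (b).** Rounding $\kappa$ down to a power of two affects only $c_0$. So let $\kappa=2^n$ with $n\ge2$, and let $\alpha=1$. Put
$$L=3n,\qquad N=L(n+1),\qquad f=\frac1{8(N+1)},\qquad B=\frac{f^2\kappa}{288}.$$
We construct a network with $S^*\le2N$ in which every equilibrium under two-part tariffs costs at least $B$. This suffices, because $B/(2N)$ is of order $\kappa/n^6$.

*Step 1: the network.* For $r=0,\dots,n$ let
$$z_r=2^{-r},\qquad s_r=\frac{1+\kappa z_r}{1+z_r}.$$
Then $s_0=(\kappa+1)/2$ and $s_n<2$, and every affine function $d$ satisfies
$$(1+z_r)\,d(s_r)=d(1)+z_r\,d(\kappa).\tag{8}$$

There are hubs $H_0,\dots,H_L$ and $N$ further stations $A_{l,r}$, for $1\le l\le L$ and $0\le r\le n$. All have one charger. The stations $A_{l,r}$ have $\gamma=1/4$, and the hubs share a small value $\gamma_H$.

Each class reaches just two stations, its *home* and its *alternative*. The classes are listed below, with $l,r$ ranging over all their values. The entry "$1;\kappa$" denotes two classes, one for each nominal request.

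| Row | Home | Alternative | Nominal request | Energy rate | Road time via home | Road time via alternative |
|---|---|---|---|---|---|---|
| 1 | $A_{l,r}$ | $H_{l-1}$ | $s_r$ | $1$ | $1$ | $0$ |
| 2 | $H_l$ | $A_{l,r}$ | $1;\kappa$ | $1$ | $0$ | $0$ |
| 3 | $H_0$ | $A_{l,r}$ | $1;\kappa$ | $f$ | $0$ | $0$ |
| 4 | $H_0$ | $H_L$ | $1;\kappa$ | $f$ | $0$ | $\kappa^2$ |

The requests of a class are uniform on a subinterval of $[1,\kappa]$ of length $\delta\le1/2$ that contains the nominal request. Its arrival rate is chosen to give the listed energy rate.

Let $U_j^\circ$ be the load when everyone stays home, and set
$$D_j(U)=16J^2\kappa\,\big(\max\{U-U_j^\circ,0\}\big)^2 .$$
When everyone stays home, electricity costs nothing and the road time is at most $N$. Each $A_{l,r}$ has charging time $1/4$ and waiting cost $\lambda V/24\le1/12$. Choose $\gamma_H$, independently of $\delta$, so that the hubs are stable and their charging and waiting costs total at most $1$. Then $S^*\le4N/3+1\le2N$.

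*Step 2: who stays home in a pattern of cost less than $B$.* Since $B<\kappa$, such a pattern has $U_j-U_j^\circ<1/(4J)$ for all $j$. Order the stations as
$$H_L,\ (A_{L,r})_r,\ H_{L-1},\ \dots,\ H_1,\ (A_{1,r})_r,\ H_0.$$
In rows 1 and 2 the alternative comes after the home. Rows 3 and 4 have total energy rate $(2N+2)f=1/4$.

Take a class in row 1 or 2, and consider the stations after its home. Together they gain less than $1/4$ in load. Only rows 3 and 4 can move load out of this set. Hence the class moves less than $1/2$ of its energy, and keeps more than $1/2$ at home.

Each class in row 4 also keeps a positive mass at home. Otherwise its road time would be at least $\kappa^2f/\kappa\ge B$.

Finally, no station $A_{l,r}$ can receive energy at rate at least $f$ both from requests at most $3$ and from requests at least $\kappa/3$. Its waiting cost would then be at least
$$\frac{\lambda V}{32}\ge\frac1{32}\cdot\frac f3\cdot\frac{f\kappa}3=B.$$
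So at least one of the two row-3 classes of $A_{l,r}$ keeps a positive mass at home. For $r=0$ this holds for the class with nominal request $1$, because the row-1 users remaining at $A_{l,0}$ have requests at least $\kappa/2$. For $r=n$ it holds for the class with nominal request $\kappa$, because the row-1 users remaining at $A_{l,n}$ have requests below $3$.

*Step 3: the resulting inequalities.* Suppose that, for a sequence $\delta\to0$, some two-part tariffs have an equilibrium of cost less than $B$. Let $d_j(\epsilon)$ be the cost at $H_0$ minus the cost at $j$, both excluding road time. Each $d_j$ is affine, and $d_{H_0}=0$. If a class keeps a positive mass at home, then at some request within $\delta$ of its nominal request,
$$d_{\rm home}-d_{\rm alt}\ge t_{\rm home}-t_{\rm alt}.$$

Divide these inequalities by $M=1+\sum_j(|d_j(1)|+|d_j(\kappa)|)$. Pass to a subsequence along which the set of classes keeping a positive mass at home is constant, and $1/M$ and all $d_j/M$ converge. Call the limits $\theta\ge0$ and, again, $d_j$. They satisfy
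$$\theta+\sum_j\big(|d_j(1)|+|d_j(\kappa)|\big)=1.\tag{9}$$

Write $a_l=d_{H_l}(\kappa)$ and $b_l=d_{H_l}(1)$, so that $a_0=b_0=0$. By Step 2 and (8), the four rows give, for $A=A_{l,r}$,
$$d_A(1)+z_rd_A(\kappa)\ge(b_{l-1}+\theta)+z_r(a_{l-1}+\theta),\tag{10}$$
$$d_A(1)\le b_l,\qquad d_A(\kappa)\le a_l,\tag{11}$$
$$d_A(1)\le0\quad\text{or}\quad d_A(\kappa)\le0,\tag{12}$$
$$a_L\le\kappa^2\theta,\qquad b_L\le\kappa^2\theta.\tag{13}$$
In (12), the first alternative holds for $r=0$ and the second for $r=n$.

*Step 4: these inequalities have no solution.* Fix $l$, and let $r$ be the largest index below $n$ for which the first alternative of (12) holds. Then the second holds for $r+1$. Applying (10) and (11) at $r$ and at $r+1$ gives
$$a_l\ge(a_{l-1}+\theta)+\frac{b_{l-1}+\theta}{z_r},\qquad b_l\ge(b_{l-1}+\theta)+\frac{z_r}{2}(a_{l-1}+\theta).$$
By induction, the sequences $a_l$ and $b_l$ are nonnegative and nondecreasing. Apply the arithmetic-geometric mean inequality to both right sides and multiply:
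$$a_lb_l\ge2\sqrt2\,(a_{l-1}+\theta)(b_{l-1}+\theta).$$
Together with (13), this yields
$$\kappa^4\theta^2\ge a_Lb_L\ge(2\sqrt2)^{L}\theta^2=\kappa^{9/2}\theta^2.$$
Thus $\theta=0$. By (13) and monotonicity, all $a_l$ and $b_l$ vanish. Then (10) and (11) force $d_A(1)=d_A(\kappa)=0$ for every $A$. This contradicts (9).

Hence, for all sufficiently small $\delta$, every equilibrium under two-part tariffs costs at least $B$. ∎

### E. Proof of Theorem 4

Let $x^*$ minimize $S$, and write $M_{jr}(x)=\int(\epsilon/\epsilon_{\max})^r\,d\mu_j(x)$. For $n\ge1$, let $x^n$ minimize over $X$ the continuous function
$$\Phi_n(x)=\mathcal T(x)+n\sum_j\sum_{r=0}^n\big(M_{jr}(x)-M_{jr}(x^*)\big)^2+\frac1n\sum_jj\,M_{j,n+1}(x).$$
All three terms are nonnegative, and
$$\Phi_n(x^n)\le\Phi_n(x^*)\le\mathcal T(x^*)+J\,m(\Omega)/n.$$
It follows that $\limsup_n\mathcal T(x^n)\le\mathcal T(x^*)$, and that $M_{jr}(x^n)\to M_{jr}(x^*)$ for every fixed $j$ and $r$. By the Weierstrass approximation theorem, $\mu_j(x^n)\to\mu_j(x^*)$ weakly.

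By (W1), $S-\mathcal T$ is a continuous function of these measures. Hence $\limsup_nS(x^n)\le S^*$. Fix $n$ with $S(x^n)\le S^*+\eta$. In particular, $x^n$ is stable.

The first-order condition for $\Phi_n$ at $x^n$ is
$$\sum_j\int\big(t_{kj}+P_j(\epsilon)\big)(y_j-x_j^n)\,dm\ge0\qquad\text{for all }y\in X,$$
where
$$P_j(\epsilon)=2n\sum_{r=0}^n\big(M_{jr}(x^n)-M_{jr}(x^*)\big)\Big(\frac{\epsilon}{\epsilon_{\max}}\Big)^r+\frac jn\Big(\frac{\epsilon}{\epsilon_{\max}}\Big)^{n+1}.$$
Set $p_j(\epsilon)=\big(P_j(\epsilon)-\gamma_j\epsilon-W_j(x^n)\big)/\alpha$. Then $C_j(\omega;x^n)=t_{kj}+P_j(\epsilon)$, so $x^n$ is an equilibrium by (3).

The $P_j$ have distinct leading coefficients, so two costs of a class agree at only finitely many requests. The tie graph has no arcs, and Theorem 1 shows that $x^n$ is the only equilibrium. ∎
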